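\documentclass[letterpaper, 11pt]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\xh}{\widehat{x}}

\begin{document}

\title{Byzantine Min-Max Optimization by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the problem of minimizing the largest of $n$ cost functions when an adversary controls up to $f$ of them. Liu and Vaidya proposed minimizing the $(f+1)$-th largest cost, bounded the resulting value, and showed that a distributed algorithm based on DIRECT meets the same bounds in the limit.

We give a shorter proof of these guarantees. It consists of two counts: the number of costs above a threshold, and the number of nodes near the root of a ternary tree. The proof does not need the costs to be non-negative, and it bounds the error of the distributed algorithm after $t$ iterations by $O(t^{-1/d})$ in dimension $d$, whatever the faulty agents do.
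\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $n$ agents must agree on a point of a set $\W\subseteq\R^d$, and that choosing $x$ costs agent $i$ the amount $Q_i(x)\in\R$. For example, $n$ villages may wish to place a fire station so that the longest response time is small. Up to $f$ agents are Byzantine and may report any costs they like. We assume $n\geq 2f+1$ and write $\cH$ for the unknown set of non-faulty agents, so that $|\cH|\geq n-f\geq f+1$.

Counting values with multiplicity, define
\begin{align*}
    h_k(x) &= \text{the $k$-th largest of the values $Q_i(x)$, $i\in\cH$},\\
    g(x) &= \text{the $(f+1)$-th largest of all $n$ values $Q_i(x)$},
\end{align*}
and let
\[
    v^+=\inf_{x\in\W}h_1(x), \qquad v^-=\inf_{x\in\W}h_{f+1}(x).
\]
One would like to minimize $h_1$, but this requires knowing $\cH$. Liu and Vaidya~\cite{LV} minimize $g$ instead. Their main result is that a minimizer $\xh$ of $g$ satisfies
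\begin{equation}
    v^-\leq h_{f+1}(\xh)\leq g(\xh)\leq v^+,
    \label{eqn:main}
\end{equation}
and that a distributed algorithm attains these bounds asymptotically when $\W$ is a hypercube, all costs are non-negative, and the non-faulty costs are Lipschitz. In words, \eqref{eqn:main} says that at most $f$ non-faulty agents pay more than the ideal min-max value $v^+$.

\paragraph{Contributions of this paper}
We prove the guarantees of all three algorithms of~\cite{LV} from the definitions, leaving the algorithms unchanged. Section~\ref{sec:exact} treats the exact algorithm (Claim~1 of~\cite{LV}), and Section~\ref{sec:approx} the approximate one (their Claim~2). Section~\ref{sec:direct} treats the distributed algorithm (their Claims~4 and~5 and the limiting bound). The main simplification is there: convergence follows from one application of the pigeonhole principle, which also gives an explicit rate.

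\section{Related work}
\label{sec:related}

The problem, the algorithms and the bounds are due to Liu and Vaidya~\cite{LV}. They also state the inequality $h_{f+1}\leq g\leq h_1$, and apply it at the centers of cells to analyze their second and third algorithms. They obtain the upper bound in \eqref{eqn:main} by a separate argument, involving an auxiliary rank and two auxiliary minimizers. Discarding $f$ extreme values is a classical device in approximate agreement~\cite{Dolev}, and minimizing an order statistic of several functions is known as order-value optimization~\cite{OVO}.

DIRECT was introduced by Jones, Perttunen and Stuckman~\cite{JPS}, who proved that its samples are dense. Their proof, which~\cite{LV} adapts, is the closest earlier argument to ours. It computes the size of a rectangle from the number of times it has been divided, supposes that the least such number stops growing, and reaches a contradiction by exhausting the rectangles of that size. Proofs for later variants also exhaust one size class at a time~\cite{StepDIRECT,HALRECT}. We keep the key observation of~\cite{JPS}, that every iteration divides a largest rectangle, and replace the rest by a count.

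Counting nodes in a partition tree is a standard tool in optimistic optimization; see Munos~\cite{Munos}. Al-Dujaili, Suresh and Sundararajan~\cite{MSO} give finite-time bounds for a family of partitioning methods that includes DIRECT. We therefore claim no novelty for the tree viewpoint, or for the existence of a rate in the fault-free case. None of the results cited here is used in our proofs.

\section{The exact algorithm and its performance bounds}
\label{sec:exact}

The following lemma is all that the performance bounds need to know about faults.

\begin{lemma}
\label{lemma:count}
For every $x\in\W$,
\begin{equation}
    h_{f+1}(x)\leq g(x)\leq h_1(x).
    \label{eqn:sandwich}
\end{equation}
If the non-faulty costs are $L$-Lipschitz in the Euclidean norm, then for all $c,x\in\W$,
\begin{equation}
    g(c)\leq h_1(x)+L\norm{c-x}.
    \label{eqn:cone}
\end{equation}
\end{lemma}
\begin{proof}
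At least $f+1$ of the $n$ values $Q_i(x)$ are at least $h_{f+1}(x)$. Only faulty ones, hence at most $f$, can exceed $h_1(x)$. This is \eqref{eqn:sandwich}. Likewise, only faulty values $Q_i(c)$ can exceed the right side of \eqref{eqn:cone}, because $Q_i(c)\leq Q_i(x)+L\norm{c-x}$ for $i\in\cH$.
\end{proof}

\noindent\textbf{Exact algorithm~\cite{LV}.} Return a minimizer $\xh$ of $g$ over $\W$.

\begin{claim}
\label{claim:exact}
Every minimizer $\xh$ of $g$ satisfies \eqref{eqn:main}.
\end{claim}
\begin{proof}
For every $x\in\W$, \eqref{eqn:sandwich} gives $v^-\leq h_{f+1}(\xh)\leq g(\xh)\leq g(x)\leq h_1(x)$. Take the infimum over $x$.
\end{proof}

\noindent\textbf{Observation 1.}
For completeness, we recall from~\cite{LV} why \eqref{eqn:main} is tight. If $f$ faulty costs lie above all non-faulty ones, then $g=h_1$ and $g(\xh)=v^+$. If they lie below all non-faulty ones, then $g=h_{f+1}$ and $g(\xh)=v^-$.

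The rank $f+1$ cannot be improved either. Suppose a deterministic algorithm always returns a pair $(x,v)$ with $v\geq h_r(x)$, where $1\leq r\leq f$. Given $V>0$, run it on the input whose first $f$ costs are identically $V+1$ and whose other costs are identically $0$. Since $\cH$ may be $\{1,\dots,n-f\}$, the algorithm must return $v\geq V+1$. But $\cH$ may also be $\{f+1,\dots,n\}$, in which case $v^+=0$ and $v>v^++V$.

\section{The approximate algorithm}
\label{sec:approx}

Let $\W$ be a hypercube, let the non-faulty costs be $L$-Lipschitz, and fix $\epsilon<1$.

\medskip
\noindent\textbf{Approximate algorithm~\cite{LV}.} Take a partition of $\W$ into finitely many hypercubes whose centers $c_j$ and diameters $D_j$ satisfy
\begin{equation}
    (1-\epsilon)\min_i g(c_i)\leq g(c_j)-LD_j \qquad\text{for all } j.
    \label{eqn:stop}
\end{equation}
Return a center $\xh$ at which $g$ is smallest.

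\begin{claim}
\label{claim:approx}
The output satisfies $h_{f+1}(\xh)\leq g(\xh)\leq v^+/(1-\epsilon)$. Thus at least $|\cH|-f$ non-faulty costs are at most $v^+/(1-\epsilon)$ at $\xh$.
\end{claim}
\begin{proof}
Given $x\in\W$, let $j$ be a hypercube containing it. By \eqref{eqn:stop} and \eqref{eqn:cone}, we have $(1-\epsilon)g(\xh)\leq g(c_j)-LD_j\leq h_1(x)$. Take the infimum over $x$, and apply \eqref{eqn:sandwich} at $\xh$.
\end{proof}

\section{The DIRECT-based distributed algorithm}
\label{sec:direct}

Now a trusted server communicates with the agents, and the domain is a hypercube, normalized to $\W=[0,1]^d$. To \emph{sample} a point $c$, the server asks each agent for $Q_i(c)$ and computes $g(c)$. A missing or malformed reply is recorded as $0$.

The server maintains a partition of $\W$ into closed rectangles with disjoint interiors. Rectangle $j$ has center $c_j$ and \emph{radius} $r_j$, the distance from its center to a vertex. Fix a parameter $\epsilon$.

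\medskip
\noindent\textbf{Distributed algorithm~\cite{LV,JPS}.} Start with the single rectangle $\W$ and sample its center. Each iteration consists of the following steps.
\begin{enumerate}[label=\textbf{Step \arabic*:}, leftmargin=*]
    \item Let $v$ be the smallest value of $g$ sampled so far. Select every \emph{potentially optimal} rectangle, that is, every $j$ for which some $K>0$ satisfies\footnote{The sign of $K$ is left unspecified in~\cite{LV}. Allowing all real $K$ does not affect the proofs below.}
    \begin{equation}
        g(c_j)-Kr_j=\min_i\,\bigl(g(c_i)-Kr_i\bigr)\leq v-\epsilon|v|.
        \label{eqn:select}
    \end{equation}
    Apply Steps 2 and 3 to each selected rectangle.
    \item Let $c$ be the center of the rectangle, $\ell$ its longest side length, and $M$ the set of coordinates in which it has length $\ell$. Sample $c\pm\frac{\ell}{3}e_m$ for all $m\in M$, where $e_m$ is the $m$-th unit vector.
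    \item Go through $m\in M$ in increasing order of $\min\{g(c+\frac{\ell}{3}e_m),g(c-\frac{\ell}{3}e_m)\}$, breaking ties arbitrarily. Each time, \emph{cut} the piece containing $c$ into three equal parts along coordinate $m$.
\end{enumerate}
After $t$ iterations, return a sampled point $\xh_t$ at which $g$ is smallest.

\medskip
By construction, every cut trisects a longest side of the piece being cut, and the sampled points are exactly the centers of the current rectangles. No point is sampled twice. Hence the replies of a faulty agent in any execution are values of a single function $Q_i$, even if they are chosen adaptively, and Lemma~\ref{lemma:count} applies.

\subsection{Convergence}

Let $\rho_t$ be the largest radius in the partition after $t$ iterations. Cutting shrinks rectangles, so $\rho_t$ is non-increasing. The first claim below makes no assumption on the costs.

\begin{claim}
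\label{claim:dense}
In every execution and for every $t\geq0$,
\[
    \rho_t<\frac{3\sqrt d}{2}\,(2t+1)^{-1/d}.
\]
Since every point of $\W$ is within $\rho_t$ of a sampled point, the samples become dense in $\W$.
\end{claim}
\begin{proof}
The partition after $s$ iterations is finite. So, for large enough $K$, a rectangle minimizing $g(c_j)-Kr_j$ has radius $\rho_s$ and satisfies \eqref{eqn:select}. Call this rectangle $R_s$. The next iteration cuts it, so $R_0,\dots,R_t$ are distinct.

Arrange all pieces in a ternary tree with root $\W$, the children of a piece being the three parts into which it is cut. On a path down from a cube, the first $d$ cuts use different coordinates, because a side already cut is shorter than one not yet cut. Hence every node of depth $kd$ is a cube of side $3^{-k}$.

Let $k$ be the largest integer with $3^{kd}\leq 2t+1$. The number of nodes of depth less than $kd$ is at most
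\[
    \sum_{0\leq i<kd}3^i=\frac{3^{kd}-1}{2}\leq t.
\]
Thus one of the $t+1$ nodes $R_0,\dots,R_t$, say $R_s$, has depth at least $kd$, and so lies in a cube of side $3^{-k}$. This gives $\rho_t\leq\rho_s\leq 3^{-k}\sqrt d/2$. Finally, $3^{-k}<3(2t+1)^{-1/d}$ by the maximality of $k$.
\end{proof}

\begin{claim}
\label{claim:distributed}
Suppose the non-faulty costs are $L$-Lipschitz on $[0,1]^d$. In every execution and for every $t\geq0$,
\[
    v^-\leq h_{f+1}(\xh_t)\leq g(\xh_t)\leq v^++L\rho_t
    \leq v^++\frac{3L\sqrt d}{2}\,(2t+1)^{-1/d}.
\]
In particular, $g(\xh_t)$ converges to a limit in $[v^-,v^+]$.
\end{claim}
\begin{proof}
Given $x\in\W$, let $c$ be the center of a current rectangle containing it. This center has been sampled, so \eqref{eqn:cone} gives
\[
    g(\xh_t)\leq g(c)\leq h_1(x)+L\rho_t.
\]
Taking the infimum over $x$ proves the third inequality. The others are the definition of $v^-$, inequality \eqref{eqn:sandwich}, and Claim~\ref{claim:dense}. The limit exists because $g(\xh_t)$ is non-increasing and $v^-$ is finite, the non-faulty costs being bounded on $\W$.
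\end{proof}

\noindent\textbf{Observation 2.}
The proof of Claim~\ref{claim:dense} never has to show that all the rectangles of a given size get divided. It finds a single rectangle that was once largest and is deep in the tree. Unlike the argument of~\cite{JPS}, it therefore needs no formula relating radius to depth at every level, no size classes, and no argument by contradiction.

It also omits the estimates by which~\cite{LV} shows that $K$ can be chosen finite. Those estimates are the only place where the proofs of~\cite{LV} use non-negativity or the Lipschitz continuity of $h_{f+1}$. The supporting result on piecewise Lipschitz functions (Claim~3 of~\cite{LV}) is then no longer needed.

\section{Summary}

We gave a short, self-contained proof of the guarantees of Liu and Vaidya for Byzantine min-max optimization. Counting the costs above a threshold bounds the output of each of their three algorithms. Counting the nodes near the root of the partition tree shows that the distributed algorithm converges. The argument allows costs of either sign, and gives an error bound of order $L\sqrt d\,t^{-1/d}$ that does not depend on the behavior of the faulty agents.

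\end{document}
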